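# Learning Curves of Temporal Difference Learning from a Resampling Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

Bordelon, Masset, Kuo and Pehlevan used a path integral to obtain the typical learning curve of batched temporal difference (TD) learning with high dimensional Gaussian features. We give a short and rigorous proof of their result. The TD errors of an episode of length $T$ depend on only $T$ directions of its features. Resampling these directions splits each update into its mean, a Gaussian noise and a small remainder, and one induction then couples the algorithm to a Gaussian process. This yields the learning curve, its concentration and the Gaussian description of the weights together. The features may have nonzero means and singular correlations. We also correct a misprinted power of the batch ratio in the original formula.

## 1 Introduction

Temporal difference learning is the basic method by which a reinforcement learning agent estimates the value of a policy [2]. With linear function approximation, its convergence is classical [3] and finite-time error bounds are known [4]. Such bounds do not determine the error that a typical run attains at a given step.

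Bordelon, Masset, Kuo and Pehlevan [1, Proposition 3.1] gave a formula for this error when the feature dimension and batch size grow in proportion. The formula describes a simple object, a linear recursion driven by independent Gaussian noise. Its derivation, however, passes through a path integral, ten families of order parameters and a formal saddle point.

Here we construct that Gaussian noise directly from the sampled batch. The paper does three things:

- We prove the learning curve formula (§3.1) from one lemma about a single batch and one induction. The probabilistic inputs are the rotation invariance of Gaussian vectors and the additivity of variance. The complete proof is Appendix A.
- The same induction shows that individual runs follow the curve, and that the weights and TD errors are asymptotically Gaussian.
- We show by example that the noise coefficient must be $1/\alpha$, where $1/\alpha^2$ is printed in [1], and that the statement needs both a scaling convention and an assumption on the feature distribution (§3.2, Appendix B).

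## 2 Problem Setup and Related Works

### 2.1 Problem Setup

A fixed policy generates independent episodes. An episode supplies features $\psi(1),\dots,\psi(T+1)\in\mathbb R^N$, the last of which is used only for bootstrapping. Sums over $t$ and $t'$ run from $1$ to $T$. For a discount factor $\gamma\in[0,1]$, put

$$
\Sigma(t,t')=\mathbb E\,\psi(t)\psi(t')^\top,\qquad
\bar\Sigma=\frac1T\sum_t\Sigma(t,t),\qquad
A=\bar\Sigma-\frac\gamma T\sum_t\Sigma(t,t+1).
$$

The reward, value and value estimate are $R=w_R\cdot\psi/\sqrt N$, $V=w_{TD}\cdot\psi/\sqrt N$ and $\hat V_n=w_n\cdot\psi/\sqrt N$. Multiplying the Bellman equation by $\psi(t)$ and averaging gives $Aw_{TD}=\bar\Sigma w_R$. We use no other relation between $R$ and $V$.

Starting from a deterministic $w_0$, the algorithm draws $B$ fresh episodes at each step and sets

$$
w_{n+1}=w_n+\frac{\eta\sqrt N}{BT}\sum_{\mu=1}^B\sum_t\Delta_n^\mu(t)\,\psi_n^\mu(t),\qquad
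\Delta_n^\mu(t)=\frac{(w_R-w_n)\cdot\psi_n^\mu(t)+\gamma\, w_n\cdot\psi_n^\mu(t+1)}{\sqrt N}. \tag{1}
$$

The factors $\sqrt N$ cancel, so these are the iterates of [1, Eq. (2)]. We include them to match the normalization of the learning curve in [1]. We study the value error and the batch correlation of the TD errors,

$$
\ell(w_n)=\frac1N(w_n-w_{TD})^\top\bar\Sigma\,(w_n-w_{TD}),\qquad
\hat Q_n(t,t')=\frac1B\sum_{\mu}\Delta_n^\mu(t)\Delta_n^\mu(t').
$$

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\alpha=B/N$. The substitution $(\psi,w,\eta)\to(c\psi,w/c,\eta/c^2)$ changes neither $\ell$ nor $\Delta$, so we choose units in which $\|\Sigma(t,t)\|\le1$ for all $t\le T+1$.

**Scaling Convention.** *As $N,B\to\infty$, the following stay bounded: $T$, $\eta$, $\eta^2/\alpha$, and the mean squares of $R$, $V$ and $\hat V_0$ at each time of the episode.*

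This makes precise the regime of [1], where $\alpha$, $\eta$ and the overlaps are treated as order one.

***Question: Can the Gaussian noise that governs the learning curve be found inside the update (1) itself?***

### 2.2 Related Works

The learning curve is due to Bordelon et al. [1], who offer two derivations. The first is the formal field theory of their Appendix B.1. The second, in their Appendix B.6, expands the second moment of the weights by Wick's theorem and discards one term, with experiments as justification. To complete it one must bound that term and propagate the error. Typicality then needs a separate fluctuation estimate, and the Gaussian law of the weights needs a further argument. Our proof never computes the covariance of the true update, and it reaches all three conclusions at once. Exact moment recursions for TD in fixed dimension appear in [5], and deterministic risk curves for one-pass least squares in [6].

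Our technique comes from rigorous work on other algorithms. Splitting a Gaussian matrix along the directions that an algorithm has queried is the conditioning method of Bolthausen [7] and of Bayati and Montanari [8]. The closest argument is that of Gerbelot et al. [9, §4.1], who apply it to gradient descent with fresh batches. That setting was treated earlier by comparison inequalities [10]. The use of an independent copy to couple an algorithm explicitly to its Gaussian limit appears in Reeves [11]. Other rigorous approaches to dynamical mean field theory include [12–14].

These general theories may well specialize to TD, although we know of no published proof of the proposition of [1]. They are built to handle reused data, and so they track memory and response terms. The theorems of [9, 11] also assume that certain limits exist or that certain covariances are positive definite. We invoke none of these results. Our contribution is to reduce the TD statement to the most elementary case of conditioning, in a form that absorbs feature means and inverts no matrix.

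## 3 Theoretical Results for Batched TD Learning

### 3.1 The Learning Curve

**Proposition 3.1.** *Let the features of an episode be jointly Gaussian, not necessarily centered, and let $N,B\to\infty$ under the Scaling Convention. Starting from $m_0=w_0$ and $M_0=(w_0-w_{TD})(w_0-w_{TD})^\top$, define*

$$
m_{n+1}=m_n+\eta A(w_{TD}-m_n), \tag{2}
$$

$$
M_{n+1}=(I-\eta A)M_n(I-\eta A)^\top+\frac{\eta^2}{\alpha T^2}\sum_{t,t'}Q_n(t,t')\,\Sigma(t,t'), \tag{3}
$$

$$
\begin{aligned}
Q_n(t,t')=\frac1N\Big\langle&(w_R-w)^\top\Sigma(t,t')(w_R-w)+\gamma\,(w_R-w)^\top\Sigma(t,t'+1)\,w\\
&+\gamma\,w^\top\Sigma(t+1,t')(w_R-w)+\gamma^2\,w^\top\Sigma(t+1,t'+1)\,w\Big\rangle_n ,
\end{aligned} \tag{4}
$$

*where $\langle\cdot\rangle_n$ averages over a Gaussian $w$ with mean $m_n$ and second moment $M_n$ about $w_{TD}$. These Gaussian laws exist, and for every fixed $n$:*

*(a) The value error concentrates on the learning curve:*

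$$
\mathbb E\,|\ell(w_n)-\mathcal L_n|\to0,\qquad \mathcal L_n=\frac1N\operatorname{Tr}\bar\Sigma M_n .
$$

*(b) The TD errors satisfy $\mathbb E|\hat Q_n-Q_n|\to0$. In particular, $\mathbb E\,\Delta_n^\mu(t)\Delta_n^\mu(t')=Q_n(t,t')+o(1)$.*

*(c) The iterates can be coupled to a Gaussian process $(\tilde w_n)$ with moments $m_n,M_n$ so that $\frac1N\mathbb E|w_n-\tilde w_n|^2\to0$.*

*Proof.* Appendix A gives every step. In outline, we replace the features by fresh Gaussians in the few directions that determine the TD errors and the feature means. The modified features are independent of the TD errors, so they contribute a conditionally Gaussian noise whose covariance is set by $\hat Q_n$. The difference between the true and modified features lies in a space of bounded dimension. There the law of large numbers applies and produces the drift $\eta A(w_{TD}-w_n)$. We drive $\tilde w_n$ with the same Gaussians, using $Q_n$ in place of $\hat Q_n$. Then (c) at step $n$ implies (a) and (b) at step $n$, and these in turn give (c) at step $n+1$. ∎

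*Remark 1 (the power of $\alpha$).* Equation (5) of [1] has $\alpha^2$ where (3) has $\alpha$. The slip occurs in Appendix B.2 there, where the substitution $\eta\to\eta/\sqrt\alpha$ should turn $\eta^2$ into $\eta^2/\alpha$. The solvable case in Appendix D.2 of [1] agrees with (3), and our Appendix B shows that the printed version fails.

*Remark 2 (rank).* In [1] the matrix $A$ is assumed to have extensive rank. We need no rank assumption on $A$, $\Sigma$ or $Q_n$. The proof also applies unchanged to a deterministic schedule $\eta_n$.

*Remark 3 (Gaussian TD errors).* Given $w_n$, the vectors $\Delta_n^\mu\in\mathbb R^T$ are independent and exactly Gaussian, and they are centered if the features are. Their conditional means and second moments are overlaps in the sense of §A.3, so by (A.7) they are asymptotically deterministic.

*Remark 4 (the meaning of $M_n$).* Averaging (1) gives $\mathbb Ew_n=m_n$ exactly. With $x=(w_n-w_0)/\sqrt N$ and $\tilde x=(\tilde w_n-w_0)/\sqrt N$, it follows that

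$$
\tfrac1N\big[\mathbb E(w_n-w_{TD})(w_n-w_{TD})^\top-M_n\big]=\mathbb E[xx^\top-\tilde x\tilde x^\top].
$$

The trace norm of this matrix is at most $\mathbb E\,|x-\tilde x|(|x|+|\tilde x|)$, which tends to zero by (c) and (A.6).

### 3.2 The Gaussian Model

The proposition in [1] rests on a Gaussian Feature Assumption, which postulates that the features may be replaced by Gaussian ones with the same means and correlations. Proposition 3.1 proves the formula for this Gaussian model, and hence for every environment that satisfies the postulate. Some assumption of this kind is needed: Appendix B gives isotropic non-Gaussian features for which the noise term is twice as large.

## 4 Discussion

The proof explains the form of the learning curve. The drift comes from the few directions that the TD errors see. The noise comes from the remaining directions, where features and TD errors are independent. This independence is the reason that the noise covariance in (3) factors as $Q_n(t,t')\Sigma(t,t')$.

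As in the derivation of [1], the number of steps is fixed while the dimension grows. We do not justify exchanging this limit with $n\to\infty$, and we make no claim about small batches. The argument also uses fresh episodes at every step. With experience replay the queried directions accumulate, and the memory terms of [9, 12] would have to be tracked.

# Appendix

## A Proof of the Learning Curve

A matrix is *standard Gaussian* if its entries are independent $\mathcal N(0,1)$ variables. Constants may depend on $n$ and on the bounds in the Scaling Convention. We may assume $B\ge T$.

### A.1 The Update in Matrix Form

Write $\psi(t)=L_tz$, where $z\in\mathbb R^D$ and $D=(T+1)N+1$. The first coordinate of $z$ is the constant $1$, which carries the means, and the others are independent $\mathcal N(0,1)$ variables. Then $\mathbb E\,zz^\top=I$, so $L_tL_{t'}^\top=\Sigma(t,t')$ and $\|L_t\|\le1$.

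Define a $D\times T$ matrix $a(w)$ by its columns, and a linear map $\Lambda$ on $D\times T$ matrices $X$ with columns $X_t$:

$$
a_t(w)=\frac{L_t^\top(w_R-w)+\gamma L_{t+1}^\top w}{\sqrt N},\qquad \Lambda(X)=\frac1T\sum_tL_tX_t .
$$

Then $|\Lambda(X)|\le|X|$ and $|a(w_0)|=O(1)$, and the affine map $a$ has Lipschitz constant $O(N^{-1/2})$. Multiplying out shows that (4) reads $Q_n=\langle a(w)^\top a(w)\rangle_n$, and that

$$
\sqrt N\,\Lambda(a(w))=\bar\Sigma w_R-Aw=A(w_{TD}-w). \tag{A.1}
$$

Let $Z_n$ be the $D\times B$ matrix whose columns are the vectors $z$ of batch $n$. The TD errors form the $B\times T$ matrix $Z_n^\top a(w_n)$, and (1) becomes

$$
w_{n+1}=w_n+\eta\sqrt N\,\Lambda\Big(\frac1BZ_nZ_n^\top a(w_n)\Big). \tag{A.2}
$$

### A.2 Resampling One Batch

**Lemma A.1.** *Fix a $D\times T$ matrix $a$. Let $Z$ be a batch, and put $\Delta=Z^\top a$ and $\hat Q=\Delta^\top\Delta/B$. Using additional independent randomness, one can construct a standard Gaussian $D\times T$ matrix $G$, independent of $\Delta$, such that*

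$$
\frac1BZZ^\top a=a+\frac{G\hat Q^{1/2}}{\sqrt B}+\rho,\qquad
\mathbb E|\rho|^2\le\frac{C|a|^2}{B},\qquad
\mathbb E|\hat Q-a^\top a|\le\frac{C|a|^2}{\sqrt B}. \tag{A.3}
$$

*The constant $C$ depends only on $T$.*

*Proof.* Let $P$ be the orthogonal projection onto the span of $e_1$ and the columns of $a$. Its rank $k$ is at most $T+1$. Take an independent standard Gaussian $D\times B$ matrix $Y$ and set

$$
Z'=(I-P)Z+PY .
$$

Orthogonal components of a standard Gaussian vector are independent, and $I-P$ removes the constant coordinate. Hence $Z'$ is standard Gaussian and independent of $PZ$. It is therefore independent of $\Delta=(PZ)^\top a$.

Take a polar decomposition $\Delta=\sqrt B\,U\hat Q^{1/2}$, where $U$ is a function of $\Delta$ and $U^\top U=I_T$. (If $\hat Q$ is singular, complete $U$ by Gram–Schmidt.) Given $\Delta$, the matrix $G=Z'U$ is standard Gaussian. Since $Z=Z'+P(Z-Y)$,

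$$
\frac1BZ\Delta=\frac{G\hat Q^{1/2}}{\sqrt B}+\frac1B\sum_\mu(Pz^\mu-Py^\mu)(Pz^\mu)^\top a,
\qquad
\hat Q=\frac1B\sum_\mu a^\top(Pz^\mu)(Pz^\mu)^\top a,
$$

where $z^\mu$ and $y^\mu$ are the columns of $Z$ and $Y$.

Each sum has i.i.d. terms, with means $a$ and $a^\top a$ respectively. Because $|Pz^\mu|^2\sim1+\chi^2_{k-1}$ and $|Py^\mu|^2\sim\chi^2_k$, the terms have mean square norm at most $C|a|^2$ and $C|a|^4$ respectively. Averaging divides the variance by $B$, which gives both bounds. ∎

### A.3 Proof of Proposition 3.1

**The Gaussian process.** Apply the lemma at each step, conditionally on the past, with $a=a(w_n)$. By (A.1) and (A.2),

$$
w_{n+1}=w_n+\eta A(w_{TD}-w_n)+\frac\eta{\sqrt\alpha}\Lambda\big(G_n\hat Q_n^{1/2}\big)+\eta\sqrt N\,\Lambda(\rho_n). \tag{A.4}
$$

Given the past and $\hat Q_n$, the matrix $G_n$ is standard Gaussian. In particular the $G_n$ are independent. Define a Gaussian process by $\tilde w_0=w_0$ and

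$$
\tilde w_{n+1}=\tilde w_n+\eta A(w_{TD}-\tilde w_n)+\frac\eta{\sqrt\alpha}\Lambda\big(G_nQ_n^{1/2}\big),\qquad
Q_n=\mathbb E\,a(\tilde w_n)^\top a(\tilde w_n). \tag{A.5}
$$

Columns $t$ and $t'$ of $G_nQ_n^{1/2}$ have cross covariance $Q_n(t,t')I$. So the noise in (A.5) is centered and independent of $\tilde w_n$, with covariance $\frac{\eta^2}{\alpha T^2}\sum_{t,t'}Q_n(t,t')\Sigma(t,t')$. Thus the moments of $\tilde w_n$ satisfy (2)–(4) exactly, and $\mathbb E\,\ell(\tilde w_n)=\mathcal L_n$.

By induction,

$$
\mathbb E|\tilde w_n-w_0|^2=O(N),\qquad\|\operatorname{Cov}\tilde w_n\|=O(1). \tag{A.6}
$$

Indeed, the first bound gives $\operatorname{Tr}Q_n=\mathbb E|a(\tilde w_n)|^2=O(1)$. The drift then has mean square $O(N)$ by (A.1), and the noise covariance has operator norm $O(1)$. Since $\|A\|\le2$, both bounds pass to step $n+1$.

**Overlaps.** Call $f$ an *overlap* if $f(w)=x^\top Hx+h\cdot x+c$, where $x=(w-w_0)/\sqrt N$, the matrix $H$ is symmetric, and $\|H\|,|h|=O(1)$. The loss $\ell$ and the entries of $a$ and $a^\top a$ are overlaps. Put $\varepsilon_n=\frac1N\mathbb E|w_n-\tilde w_n|^2$. Every overlap satisfies

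$$
\mathbb E\,|f(w_n)-\mathbb Ef(\tilde w_n)|=O\big(\sqrt{\varepsilon_n}+\varepsilon_n+N^{-1/2}\big). \tag{A.7}
$$

To see this, let $x$ and $\tilde x$ correspond to $w_n$ and $\tilde w_n$. Then

$$
|f(w_n)-f(\tilde w_n)|\le C\,|x-\tilde x|\,\big(1+|\tilde x|+|x-\tilde x|\big),
$$

and the right side has mean $O(\sqrt{\varepsilon_n}+\varepsilon_n)$ by Cauchy–Schwarz and (A.6). Also by (A.6), $\tilde x$ has the law of $\bar x+Sg$, with $g$ standard Gaussian in $\mathbb R^N$, $|\bar x|=O(1)$, and $S$ symmetric with $\|S\|=O(N^{-1/2})$. In an eigenbasis of $SHS$, the variable $f(\tilde w_n)$ is a sum of independent terms, so

$$
\operatorname{Var}f(\tilde w_n)=2|SHS|^2+|S(2H\bar x+h)|^2=O(1/N).
$$

These two estimates give (A.7).

**Induction.** We have $\varepsilon_0=0$. Suppose that $\varepsilon_n\to0$, which is (c) at step $n$. Applying (A.7) to $\ell$ gives (a). Applying it to the entries of $a^\top a$ gives $\mathbb E|a(w_n)^\top a(w_n)-Q_n|\to0$. Hence $\mathbb E|a(w_n)|^2=O(1)$, and (A.3) yields both (b) and $\mathbb E|\rho_n|^2\to0$.

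Now subtract (A.5) from (A.4). The matrix $G_n$ is independent of $\hat Q_n$, and $\mathbb E|G_nX|^2=D|X|^2$ for fixed $X$. Therefore

$$
\varepsilon_{n+1}\le3\|I-\eta A\|^2\,\varepsilon_n+\frac{3\eta^2}{\alpha}\,\frac DN\;\mathbb E\big|\hat Q_n^{1/2}-Q_n^{1/2}\big|^2+3\eta^2\,\mathbb E|\rho_n|^2 .
$$

The first and last terms tend to zero. The middle term tends to zero by (b) and the standard inequality $|\hat Q^{1/2}-Q^{1/2}|^2\le T\|\hat Q-Q\|$ (compare [15]). To verify that inequality, let $v$ be a unit eigenvector of $\hat Q^{1/2}-Q^{1/2}$ with eigenvalue $\lambda$. Then

$$
\|\hat Q-Q\|\ge|v^\top(\hat Q-Q)v|=|\lambda|\;v^\top\big(\hat Q^{1/2}+Q^{1/2}\big)v\ge\lambda^2 ,
$$

and we sum over the $T$ eigenvalues. So $\varepsilon_{n+1}\to0$, which completes the proof. ∎

## B An Exactly Solvable Step

This section is not needed for the proof. It shows why the statement takes the form it does.

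Let $T=1$, $\gamma=0$ and $\eta=1$, so that $w_{TD}=w_R$. Take centered Gaussian features with covariance $\operatorname{diag}(1,\lambda,\dots,\lambda)$, and let $w_0-w_R$ be a nonzero multiple of $e_1$. Then $w_1-w_R=(I-\hat\Sigma)(w_0-w_R)$, where $\hat\Sigma=\frac1B\sum_\mu\psi^\mu\psi^{\mu\top}$. The coordinates of $(I-\hat\Sigma)e_1$ are centered. The first has variance $2/B$ and the others have variance $\lambda/B$. The exact mean loss and the prediction of (3) are therefore

$$
\mathbb E\,\ell(w_1)=\frac{2+(N-1)\lambda^2}{B}\,\ell(w_0),\qquad
\mathcal L_1=\frac{1+(N-1)\lambda^2}{B}\,\ell(w_0).
$$

**The power of $\alpha$.** Take $\lambda=1$ and $\ell(w_0)=1$, with $\alpha$ fixed. Both expressions tend to $1/\alpha$. The coefficient printed in [1] would give $1/\alpha^2$.

**The scaling.** Take $\lambda=1/N$ and $\ell(w_0)=N$. The matrix $A$ has full rank, yet the two expressions tend to $2/\alpha$ and $1/\alpha$. So the rank condition of [1] gives neither a small additive error nor a small relative error unless a scaling convention accompanies it.

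**The Gaussian model.** Take $\lambda=1$ and $\ell(w_0)=1$, and multiply each feature vector by an independent scalar equal to $0$ or $\sqrt2$ with equal probability. The first two moments are unchanged, so the prediction is still $1/\alpha$. All fourth moments double, so $\mathbb E\,\ell(w_1)=(2N+3)/B\to2/\alpha$.
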